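# The Dimension of Optimal Binary Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal binary differentially private (DP) mechanism is known to be determined by its values on a boundary-hitting set, but these values cannot be chosen freely. We ask how many degrees of freedom optimal mechanisms really have. We show that they form a contractible set whose dimension is the uniquely restricted matching number of the boundary graph. This number is the same for all nontrivial $(\varepsilon,\delta)$ and for Gaussian DP. For binary records, and for datasets that differ by adding or removing a record, it is always at least half the size of a smallest boundary-hitting set, and the factor is sharp. We compute it exactly for every symmetric Boolean query. Finally, we show that the number of samples needed to learn the best mechanism for an unknown prior is governed by the induced matching number of the same graph.

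## I. Introduction

Differential privacy [1] limits how much the output distribution of a mechanism may change between neighboring datasets. It therefore forces a choice, since accuracy on one dataset is paid for with accuracy on others. For a counting query, users with different preferences can all be served by post-processing one mechanism [2]. For most other queries no such mechanism exists [3], and it is natural to ask how large the set of defensible choices is.

For binary queries, D'Oliveira, Médard and Sadeghi [4] and Torkamani, Ebrahimi, Sadeghi, D'Oliveira and Médard [5] gave this question a precise setting. Datasets are vertices of a graph, and the query colors them blue or red. A utility is *reasonable* if it never decreases when the probability of a correct answer increases on every dataset. The optimal mechanisms are the maximal elements of the resulting partial order. The main theorem of [5] says that consistent values on a *boundary-hitting set*, which is a set meeting every bichromatic edge, have a unique best extension.

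Consequently, if $h$ is the size of a smallest boundary-hitting set, then $h$ numbers determine an optimal mechanism. This is only an upper bound, because the best extension of given values need not be a maximal mechanism. In the other direction, the boundary homogeneous mechanisms of [4] supply a one-parameter family. The true number of parameters thus lies between $1$ and $h$, and $h$ is often exponential in the number of records. In this paper we determine it.

### A. Main Contributions

- In Theorem 1 we show that the optimal mechanisms form a contractible set of dimension $D$, the largest size of a uniquely restricted matching of boundary edges. A smallest list of mechanisms that serves all users to within $\eta$ has $\Theta(\eta^{-D})$ members.
- In Theorem 2 we prove that $h\le(\lfloor q/2\rfloor+1)D$ when each record takes one of $q$ values. For binary records and for add/remove neighbors this gives the sharp bounds $h/2\le D\le h$.
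- In Theorem 3 we find $D$ for every symmetric Boolean query. It is the number of boundary datasets whose first two bits are $10$.
- In Theorem 4 we show that the minimax regret of choosing an $(\varepsilon,\delta)$-DP mechanism from $m$ samples of an unknown prior is of order $\min(1,\sqrt{I/m})$, where $I$ is the induced matching number of the boundary.

The closest mathematical precedent is tropical convexity [6], [7]. When $\delta=0$, the change of variables behind canonical noise distributions [8], [9] turns privacy into a Lipschitz condition. The nonconstant optimal mechanisms then form the tropical span of the blue–red distance matrix. Such a span is contractible [6], and its dimension is the tropical rank [7, Theorem 4.2], which for zero-one matrices is described by triangular submatrices [7, Proposition 4.3]. Our count of tight components follows that theory. What Theorem 1 adds is that only the boundary edges matter, and that the answer persists for $\delta>0$ and for other privacy notions.

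Uniquely restricted matchings were introduced in [10]. For $q=2$, the construction in Theorem 2 is a variant of the element matchings of discrete Morse theory [11]. For threshold queries, the upper bound in Theorem 3 is the skew two-families theorem [12], [13], and we use the exterior algebra method associated with it. Low-rank signings of the whole hypercube appear in [14]. A different privacy frontier, that of the Blackwell order, is studied in [15]. To our knowledge, the dimension of the optimal set of [5] has not been considered before.

### B. Paper Organization

Section II gives the setting and states all results, and Section III proves them. Section IV discusses the hypotheses and what remains open.

## II. Main Results

### A. Differential Privacy and Suitable Pairs

Let $\mathcal G=(V,E)$ be a finite connected graph of datasets, with neighbor relation $\sim$ and distance $d$. The true function $T:V\to\{\texttt{blue},\texttt{red}\}$ is nonconstant, and its color classes are $B$ and $R$. We identify a mechanism with the vector $p\in[0,1]^V$ of its probabilities of answering blue. Its *accuracy* is $a_p(v)=p(v)$ for $v\in B$ and $a_p(v)=1-p(v)$ for $v\in R$.

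**Definition 1 (Suitable Pair [5]).** Nondecreasing functions $L,U:[0,1]\to[0,1]$ form a *suitable pair* if, for all $\alpha\in[0,1]$,

1. $L(\alpha)\le\alpha\le U(\alpha)$,
2. $L(U(\alpha))\le\alpha\le U(L(\alpha))$,
3. $U(\alpha)\le 1-L(1-\alpha)$.

A mechanism is *private* if, whenever it outputs a color with probability $\alpha$ on some dataset, it outputs that color with probability in $[L(\alpha),U(\alpha)]$ on every neighbor.

**Definition 2 (Regular Pair).** A suitable pair is *regular* if $U$ is continuous and concave, $U(0)<1$, and $U$ is not the identity.

For $\varepsilon\ge0$ and $0\le\delta<1$, not both zero, $(\varepsilon,\delta)$-DP is the regular pair with

$$U(\alpha)=\min\{e^\varepsilon\alpha+\delta,\ 1-e^{-\varepsilon}(1-\delta-\alpha),\ 1\}$$

and $L(\alpha)=1-U(1-\alpha)$. Gaussian DP [16] is also regular, as is $f$-DP for any symmetric trade-off function with $f(0)>0$ and $f(\alpha)\not\equiv1-\alpha$. In these cases $U=1-f$. We fix a regular pair throughout.

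**Definition 3 (Optimal Set).** A mechanism $p'$ *dominates* $p$ if $a_{p'}\ge a_p$ on all of $V$. A private mechanism is *optimal* if no other private mechanism dominates it. We write $\mathcal O$ for the set of optimal mechanisms.

**Example 1.** Let $V=\{0,1\}^2$, with $00,11$ red and $01,10$ blue, and take $(\log2,0)$-DP. Prescribe $p(00)=1/4$ and $p(11)=1/3$ on the boundary-hitting set $R$. The best extension has $p(01)=p(10)=1/2$. It is not optimal, because $p(11)$ can be lowered to $1/4$ without violating privacy. The two prescribed values are therefore not independent parameters of $\mathcal O$.

We also measure the size of $\mathcal O$ in terms of utility alone.

**Definition 4 (Menu).** An *$\eta$-menu* is a set of private mechanisms that contains, for every private $p$, some $p'$ with $a_{p'}\ge a_p-\eta$ on all of $V$. We write $N(\eta)$ for the size of a smallest $\eta$-menu.

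Equivalently, the menu comes within $\eta$ of the best private mechanism for every utility that is a nondecreasing function of the accuracy vector and is $1$-Lipschitz in the maximum norm. To recover Definition 4 from this, use the utilities $p'\mapsto\min_v(a_{p'}(v)-a_p(v))$.

### B. Matchings on the Boundary

The *boundary graph* $\partial\mathcal G$ is the bipartite graph formed by the edges between $B$ and $R$ and their endpoints. Its vertex covers are the boundary-hitting sets. By König's theorem, $h$ is the size of its largest matching.

**Definition 5 (Triangular and Induced Matchings).** A matching of $\partial\mathcal G$ is *triangular* if it can be listed as $(b_1,r_1),\dots,(b_k,r_k)$, with $b_i\in B$ and $r_i\in R$, so that $b_i\sim r_j$ implies $i\le j$. It is *induced* if $b_i\sim r_j$ implies $i=j$. The largest sizes of such matchings are denoted by $D$ and $I$, respectively.

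A matching is triangular exactly when it has no alternating cycle, which is the definition of a *uniquely restricted* matching [10]. Clearly $1\le I\le D\le h$.

### C. The Dimension of the Optimal Set

**Theorem 1.** *For every regular pair the following hold.*

1. *The set $\mathcal O$ is compact and contractible.*
2. *The topological and Hausdorff dimensions of $\mathcal O$ both equal $D$.*
3. *As $\eta\to0$, we have $N(\eta)=\Theta(\eta^{-D})$, with constants depending on $\mathcal G$, $T$ and $U$. Moreover, $N(\eta)\ge(c/\eta)^I$ for all $\eta>0$, where $c>0$ depends only on $U$.*

In particular, the dimension depends neither on the privacy level nor on the graph away from the boundary. Computing it is NP-hard. Indeed, every connected bipartite graph is its own boundary graph, and maximum uniquely restricted matching is NP-hard on bipartite graphs [10].

A mechanism is *boundary homogeneous* [4] if it is constant on the blue boundary vertices and constant on the red ones. We can now say when nothing is lost by considering only these.

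**Corollary 1.** *Every optimal mechanism is boundary homogeneous if and only if $\partial\mathcal G$ is complete bipartite, and this holds if and only if $D=1$.*

### D. Comparison with Boundary-Hitting Sets

On a general graph, $h$ can be arbitrarily large while $D=1$. Graphs of datasets behave much better.

**Theorem 2.** *Let $q\ge2$ and $V\subseteq\{1,\dots,q\}^n$, with two datasets adjacent when they differ in exactly one coordinate. Then, for every true function,*

$$\frac{h}{\lfloor q/2\rfloor+1}\le D\le h .$$

*The factor $\lfloor q/2\rfloor+1$ is best possible for $q=2,3$. For no $q$ can it be replaced by a number below $\lfloor q/2\rfloor$.*

**Corollary 2.** *Suppose that records are binary, or that datasets are multisets over any universe and neighbors differ by adding or removing one record. Then $h/2\le D\le h$, and both bounds are attained.*

For symmetric queries we can be exact. Write $|x|$ for the Hamming weight of $x$.

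**Theorem 3.** *Let $V=\{0,1\}^n$ with $n\ge2$, and suppose that $T(x)$ depends only on $|x|$. Let $J$ be the set of weights of boundary vertices. Then*

$$D=\sum_{j\in J}\binom{n-2}{j-1}.$$

*If $T$ is the threshold query that is blue exactly when $|x|>k$, then $I=D=\binom{n-1}{k}$.*

**Example 2.** The three numbers for some standard queries are related as follows.

| Query | $h$ | $D$ |
|---|---|---|
| First bit | $2^{n-1}$ | $2^{n-1}$ |
| Parity | $2^{n-1}$ | $2^{n-2}$ |
| Majority, $n=2k+1$ | $\binom{2k+1}{k}$ | $\binom{2k}{k}$ |

For the first bit and for majority, $I=D$. Thus a majority vote among $101$ people has $\binom{100}{50}\approx10^{29}$ degrees of freedom, and every $\eta$-menu has at least $(c/\eta)^{\binom{100}{50}}$ members. If mechanisms may see only the vote count, the graph becomes a path and a single degree of freedom remains.

### E. Bayesian Utilities

A prior $\pi$ on $V$ defines the reasonable utility $\mathcal U_\pi(p)=\sum_v\pi(v)a_p(v)$. Suppose that $\pi$ is unknown. A designer sees $m$ public datasets drawn independently from $\pi$ and then selects a private mechanism $\hat p$. The minimax regret is

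$$\mathrm{Reg}(m)=\inf_{\text{designer}}\ \sup_\pi\ \Big(\max_{p\text{ private}}\mathcal U_\pi(p)-\mathbb E\,\mathcal U_\pi(\hat p)\Big).$$

One might expect $D$ to control this quantity, but the right parameter is $I$.

**Theorem 4.** *There is an absolute constant $C$ such that $\mathrm{Reg}(m)\le C\min(1,\sqrt{I/m})$ for every regular pair. For $(\varepsilon,\delta)$-DP, also $\mathrm{Reg}(m)\ge c'\min(1,\sqrt{I/m})$, where $c'>0$ depends only on $\varepsilon$ and $\delta$.*

## III. Proofs

### A. Intermediate Lemmas

We first collect the properties of regular pairs that we need.

**Lemma 1.**

(a) *We have $\beta\le U(\alpha)$ if and only if $L(\beta)\le\alpha$, and $L(\beta)=1-U(1-\beta)$. Hence $p$ is private if and only if $p(u)\le U(p(w))$ for all ordered pairs of neighbors $(u,w)$. Also, $p$ is private if and only if $1-p$ is.*

(b) *We have $U(\alpha)>\alpha$ on $(0,1)$, and $U$ is strictly increasing where it is less than $1$. If $L(\beta)>0$, then $U(L(\beta))=\beta$.*

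(c) *There is $\alpha_1\in(0,1/2)$ with $U(\alpha_1)=1-\alpha_1$. The number $\alpha_0=L(1/2)$ is less than $\alpha_1$. With $\kappa=\alpha_1/(1-\alpha_1)<1$, we have $U(\alpha)-U(\alpha')\ge\kappa(\alpha-\alpha')$ whenever $\alpha'\le\alpha\le\alpha_1$.*

*Proof.* (a) The first equivalence follows from monotonicity and property 2. By property 3, $\beta\le U(\alpha)$ implies $L(1-\alpha)\le1-\beta$, that is, $1-\alpha\le U(1-\beta)$. Replacing $(\alpha,\beta)$ by $(1-\beta,1-\alpha)$ gives the converse. So $L(\beta)\le\alpha$ if and only if $1-U(1-\beta)\le\alpha$, which proves the formula for $L$. The statements about privacy follow.

(b) The function $U(\alpha)-\alpha$ is concave, nonnegative and not identically zero, so it is positive on $(0,1)$. If $U(\alpha)=U(\alpha')$ with $\alpha<\alpha'$, then concavity gives $U(\alpha')\ge U(1)=1$. By (a), $L(\beta)$ is the least $\alpha$ with $U(\alpha)\ge\beta$, so the last claim follows from continuity.

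(c) The continuous function $\alpha+U(\alpha)$ is below $1$ at $0$ and above $1$ at $1/2$, which gives $\alpha_1$. Since $U(\alpha_1)>1/2$, continuity gives $L(1/2)<\alpha_1$. Finally, $\kappa$ is the slope of the chord of $U$ over $[\alpha_1,1]$, and chords to its left are at least as steep. ∎

By (a), exchanging the colors and replacing $p$ by $1-p$ is a symmetry of the problem. For private $p$, define

$$p^\uparrow(v)=\min_{r\in R}U^{d(v,r)}(p(r)),\qquad p^\downarrow(v)=\max_{b\in B}L^{d(v,b)}(p(b)),$$

where powers denote composition. These are the extensions of [5] from the boundary-hitting sets $R$ and $B$. Applying one after the other produces an optimal mechanism.

**Lemma 2.** *For every private $p$, the mechanism $\Phi(p)=(p^\uparrow)^\downarrow$ is optimal and dominates $p$. A private $p$ is optimal if and only if $p=p^\uparrow=p^\downarrow$.*

*Proof.* Iterating the privacy constraint along shortest paths gives $p\le p^\uparrow$, with equality on $R$. If $u\sim w$ and $r$ attains the minimum for $w$, then

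$$p^\uparrow(u)\le U^{d(w,r)+1}(p(r))=U(p^\uparrow(w)).$$

So $p^\uparrow$ is private and dominates $p$. By symmetry, $p^\downarrow$ is private, satisfies $p^\downarrow\le p$ with equality on $B$, and dominates $p$. Thus $s=\Phi(p)$ is private and dominates $p$.

Let $g$ be a private mechanism dominating $s$. On $R$ we have $g\le s\le p$. Hence on $B$ we have $s\le g\le g^\uparrow\le p^\uparrow=s$. Since $g=p^\uparrow$ on $B$, we get $g\ge g^\downarrow=s$ everywhere, and so $g=s$ on $R$ too. Therefore $s$ is optimal.

If $p$ is optimal, it equals $p^\uparrow$ and $p^\downarrow$, because both dominate it. Conversely, these equalities give $p=\Phi(p)$. ∎

The next lemma turns a triangular matching into a family of mechanisms.

**Lemma 3.** *Let $(b_1,r_1),\dots,(b_k,r_k)$ be a triangular matching, and let $\alpha_0\le x_1\le\dots\le x_k\le\alpha_1$. Set $p_x(r_i)=x_i$ and $p_x(b_i)=U(x_i)$, and set $p_x=1/2$ elsewhere. Then $p_x$ is private, and every private $g$ with $a_g\ge a_{p_x}-\eta$, where $\eta\ge0$, satisfies*

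$$|g(r_i)-x_i|\le\eta/\kappa\quad\text{for all } i. \tag{1}$$

*If the matching is induced, the same holds for all $x\in[\alpha_0,\alpha_1]^k$.*

*Proof.* All values of $p_x$ are at least $\alpha_0$, so $U(p_x(w))\ge1/2$ for every $w$. The constraint $p_x(u)\le U(p_x(w))$ therefore needs checking only for $u=b_i$, where it follows from $x_i\le p_x(w)$. If $w=r_j$, this inequality holds because $i\le j$. Otherwise $p_x(w)\ge1/2>x_i$.

For (1), accuracy at $r_i$ gives $g(r_i)\le x_i+\eta$. If $g(r_i)<x_i$, then Lemma 1(c), privacy and accuracy at $b_i$ give

$$\kappa\,(x_i-g(r_i))\le U(x_i)-U(g(r_i))\le U(x_i)-g(b_i)\le\eta .$$

The last statement holds because an induced matching is triangular in every order. ∎

Conversely, the free parameters of an optimal mechanism form a triangular matching.

**Lemma 4.** *The set $\mathcal O$ is a finite union of sets, each of which is the image of a subset of $[0,|V|]^D$ under a map that is $1$-Lipschitz in the maximum norm.*

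*Proof.* Let $p\in\mathcal O$. Call $v$ *free* if $0<p(v)<1$. Call an ordered pair $(u,w)$ of free neighbors *tight* if $p(u)=U(p(w))$. Ignoring their direction, the tight pairs divide the free vertices into connected components. A component is *pinned* if $p$ takes the value $U(0)$ or $L(1)$ somewhere on it.

*Step 1: every unpinned component contains a tight pair $(b,r)$ with $b\in B$ and $r\in R$.*

Suppose that the component contains a blue vertex $b$. Raising $p(b)$ to $\min_{w\sim b}U(p(w))$ preserves privacy, so optimality gives a neighbor $w$ with $p(b)=U(p(w))$. We have $p(w)\le p(b)<1$, and $p(w)\ne0$ because the component is unpinned. Thus $(b,w)$ is tight and $p(w)<p(b)$. If $w$ is blue, repeat the argument from $w$. The values strictly decrease, so we eventually reach a red vertex.

Suppose instead that we start from a red vertex $r$. Optimality gives a neighbor $w$ with $p(r)=L(p(w))$. Here $p(w)\ge p(r)>0$, and $p(w)\ne1$ because the component is unpinned. By Lemma 1(b), $(w,r)$ is tight and $p(w)>p(r)$. Repeating while $w$ is red, we eventually reach a blue vertex.

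*Step 2: there are at most $D$ unpinned components.*

Choose a pair $(b_i,r_i)$ as in Step 1 from each unpinned component $C_1,\dots,C_k$, numbered so that $p(r_1)\le\dots\le p(r_k)$. Suppose that $b_i\sim r_j$ with $i\ne j$. These vertices lie in different components, so the pair is not tight, and

$$U(p(r_i))=p(b_i)<U(p(r_j)).$$

Hence $p(r_i)<p(r_j)$, and so $i<j$. The chosen pairs form a triangular matching, and $k\le D$.

*Step 3: each unpinned component contributes one parameter.*

The *type* of $p$ consists of its tight pairs together with its level sets at $0$, $1$, $U(0)$ and $L(1)$. There are finitely many types. Let $p,p'\in\mathcal O$ have the same type. They agree on vertices that are not free. By Lemma 1(b), $p-p'$ has the same sign (positive, negative or zero) at both ends of a tight pair, and hence throughout each component. It therefore vanishes on pinned components, and

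$$\|p-p'\|_\infty\le\max_{i\le k}\Big|\sum_{v\in C_i}p(v)-\sum_{v\in C_i}p'(v)\Big| .$$

So within one type, $p$ is a $1$-Lipschitz function of these $k\le D$ sums. ∎

### B. Proof of Theorem 1

The private mechanisms form a compact convex set, since $U$ is continuous and concave. By Lemma 2, the continuous map $\Phi$ is a retraction of this set onto $\mathcal O$. This proves part 1.

Take a triangular matching of size $D$, and let $\Delta$ be the $D$-dimensional simplex of vectors $x$ allowed in Lemma 3. Applying (1) with $\eta=0$ shows that $\Phi(p_x)(r_i)=x_i$. Thus $x\mapsto\Phi(p_x)$ embeds $\Delta$ in $\mathcal O$, and the topological dimension is at least $D$. By Lemma 4, the Hausdorff dimension is at most $D$. Topological dimension never exceeds Hausdorff dimension, so part 2 follows.

By Lemma 4, $\mathcal O$ can be divided into $O(\eta^{-D})$ sets of diameter at most $\eta$. Every private mechanism is dominated by an optimal one, so one point from each set gives an $\eta$-menu.

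For the lower bound, (1) shows that one member of a menu serves $p_x$ only for $x$ in a cube of side $2\eta/\kappa$. The simplex $\Delta$ has volume $(\alpha_1-\alpha_0)^D/D!$. Hence

$$N(\eta)\ge\frac{(c/\eta)^D}{D!},\qquad c=\frac{\kappa(\alpha_1-\alpha_0)}{2}.$$

The same argument with an induced matching and the cube $[\alpha_0,\alpha_1]^I$ gives $N(\eta)\ge(c/\eta)^I$. ∎

### C. Proof of Corollary 1

Suppose that $\partial\mathcal G$ is complete bipartite. Then clearly $D=1$. Let $p$ be optimal and let $b$ be a blue boundary vertex. By Lemma 2, $p(b)=U^{d(b,r)}(p(r))$ for some red $r$. The first red vertex $r'$ on a shortest path from $b$ to $r$ lies on the boundary, and

$$p(b)\ge U^{d(b,r')}(p(r'))\ge U(p(r')).$$

Since $b$ is adjacent to every red boundary vertex, $p(b)$ equals the minimum of $U\circ p$ over those vertices. This does not depend on $b$. The red side is symmetric.

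Otherwise, some blue boundary vertex $b_2$ is not adjacent to some red boundary vertex $r_1$. Choose boundary edges $(b_1,r_1)$ and $(b_2,r_2)$. They form a triangular matching, so $D\ge2$. For $x=(\alpha_0,\alpha_1)$, the optimal mechanism $\Phi(p_x)$ differs at $r_1$ and $r_2$. ∎

### D. Proof of Theorem 2

Put $\lambda=\lfloor q/2\rfloor+1$. We prove the following claim by induction on $n$: if $W\subseteq\{1,\dots,q\}^n$ is any colored set, connected or not, and $M$ is a matching of its boundary graph, then that graph has a triangular matching of size at least $|M|/\lambda$. König's theorem then gives $D\ge h/\lambda$. The case $n=0$ is trivial.

A *line* consists of all points of $W$ with given first $n-1$ coordinates. A *layer* consists of all points of $W$ with a given last coordinate. Every edge lies in a line or in a layer. Order the $q$ letters uniformly at random, and let $\mathrm{pos}(v)\in\{1,\dots,q\}$ be the rank of the last letter of $v$.

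*Step 1: choosing edges in lines.*

Call a line *inverted* if one of its red points precedes one of its blue points. In each inverted line, choose the edge $e=(b,r)$ that joins its last blue point to its first red point. Then delete points and assign a position $\theta(e)$ as follows.

- If the line has at most as many blue points as red points, delete $r$ and all blue points after $r$. Put $\theta(e)=\mathrm{pos}(r)+1/2$.
- Otherwise, delete $b$ and all red points before $b$. Put $\theta(e)=\mathrm{pos}(b)-1/2$.

In both cases $b$ and $r$ are deleted and $\mathrm{pos}(r)<\theta(e)<\mathrm{pos}(b)$. The surviving blue points of the line lie before $\theta(e)$, and the surviving red points lie after it. In a line that is not inverted we delete nothing, and all its blue points precede all its red points.

*Step 2: choosing edges in layers.*

Let $M'$ consist of the edges of $M$ that lie in a layer and have both endpoints surviving. Apply the induction hypothesis to the surviving part of each layer. This gives triangular matchings in the layers, of total size at least $|M'|/\lambda$. For each of their edges $e$, let $\theta(e)$ be the common position of its endpoints.

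*Step 3: the union is triangular.*

The chosen edges are disjoint. List them by increasing $\theta$, keeping the triangular order within each layer. Let $e=(b,r)$ and $e'=(b',r')$ be distinct chosen edges with $b\sim r'$. We show that $e$ comes first.

If $b$ and $r'$ lie in one layer, then

$$\theta(e)\le\mathrm{pos}(b)=\mathrm{pos}(r')\le\theta(e').$$

Equality throughout means that both edges were chosen in that layer, and then $e$ comes first by the order within the layer.

If $b$ and $r'$ lie in one line, then at most one of $e,e'$ was chosen in Step 1. Each of $b,r'$ that belongs to an edge from Step 2 is a surviving point, and its position is the $\theta$ of its edge. The description of the surviving points in Step 1 then gives $\theta(e)<\theta(e')$.

*Step 4: counting.*

Fix a line with $\beta\ge1$ blue points and $\rho\ge1$ red points, and let $\mu$ be the number of edges of $M$ inside it. Let $X$ be $\mu$ plus the number of deleted points of the line not covered by these $\mu$ edges. For a monochromatic line put $X=0$. Then $|M|-|M'|\le\sum X$, where the sum is over lines.

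By symmetry assume $\beta\le\rho$, so that $\beta\le\lfloor q/2\rfloor$. Let $P$ be the probability that the line is inverted. A given blue point is deleted exactly when it follows some red point, which has probability $\rho/(\rho+1)$. In particular $P\ge\rho/(\rho+1)$. Exactly one red point is deleted when the line is inverted, so a given red point is deleted with probability $P/\rho$. Therefore

$$\begin{aligned}
\mathbb E X&=\mu+(\beta-\mu)\frac{\rho}{\rho+1}+(\rho-\mu)\frac P\rho\\
&\le P\Big(\mu\,\frac{\rho+1}{\rho}+(\beta-\mu)+\frac{\rho-\mu}{\rho}\Big)=P(\beta+1)\le\lambda P .
\end{aligned}$$

Summing over lines, some order of the letters has $\sum X\le\lambda t$, where $t$ is the number of inverted lines. For this order, the triangular matching has size at least $t+|M'|/\lambda\ge|M|/\lambda$. This proves the claim.

For sharpness, Example 1 has $h=2$ and $D=1$, and it is an instance for both $q=2$ and $q=3$. For general $q$, take $n=1$ and color $\lfloor q/2\rfloor$ of the $q$ letters blue. Then $h=\lfloor q/2\rfloor$ and $D=1$. ∎

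### E. Proof of Corollary 2

Binary records are the case $q=2$. A finite family of multisets involves finitely many distinct records, with bounded multiplicities. Write each multiplicity in unary, padded with zeros to a fixed length. Two multisets differ by one added or removed record exactly when their encodings differ in one bit, so Theorem 2 again applies with $q=2$.

The cube $\{0,1\}^n$ is an instance of both models. Example 1 attains the lower bound. The first-bit query attains the upper bound, because its boundary graph is an induced matching. ∎

### F. Proof of Theorem 3

We speak of blue and red weights, and we take binomial coefficients outside their usual range to be zero.

*Upper bound.* Identify $\{0,1\}^n$ with the standard basis of the exterior algebra $\Lambda$ of $\mathbb R^n$, so that weight is degree. Let $y=e_1+\dots+e_n$. Let $\varphi$ be the linear form with $\varphi(e_i)=1$ for $i<n$ and $\varphi(e_n)=1-n$, so that $\varphi(y)=0$. Define

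$$A\omega=y\wedge\omega+\iota_\varphi\omega,$$

where $\iota_\varphi$ is contraction with $\varphi$. An entry of the matrix of $A$ is nonzero exactly when its row and column are neighbors in the cube.

Let $A'$ be the submatrix with red rows and blue columns. A triangular matching gives a triangular submatrix of $A'$ with nonzero diagonal, so $D\le\operatorname{rank}A'$. As a linear map, $A'$ is the restriction of $A$ to the blue degrees followed by projection onto the red degrees. We may therefore compute its rank using any basis of $\mathbb R^n$.

Choose a basis $f_1=y,f_2,\dots,f_n$ with $\varphi(f_2)=1$ and $\varphi(f_i)=0$ for $i\ne2$. For a wedge product $\omega$ of $j-1$ of the vectors $f_3,\dots,f_n$, the map $A$ acts by

$$\begin{aligned}
\omega&\mapsto f_1\wedge\omega, & f_2\wedge\omega&\mapsto\omega+f_1\wedge f_2\wedge\omega,\\
f_1\wedge\omega&\mapsto0, & f_1\wedge f_2\wedge\omega&\mapsto-f_1\wedge\omega .
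\end{aligned}$$

Thus $\Lambda$ is a direct sum of four-dimensional graded blocks that are invariant under $A$. There are $\binom{n-2}{j-1}$ blocks with degrees $j-1,j,j,j+1$. Consider one of them.

- If $j$ is blue, only $f_2\wedge\omega$ can have a nonzero image under $A'$. It does so exactly when $j-1$ or $j+1$ is red.
- If $j$ is red, the image of $A'$ lies in the span of $f_1\wedge\omega$. It is nonzero exactly when $j-1$ or $j+1$ is blue.

So the block has rank $1$ if $j\in J$ and rank $0$ otherwise. This gives the upper bound.

*Lower bound.* The set $J$ splits into maximal intervals $[k,l]$, with $k<l$, on which the color alternates. No boundary edge joins different intervals, so we treat each separately. Call a vertex with weight in $[k,l]$ *even* if its weight is congruent to $k$ modulo $2$, and *odd* otherwise. Writing the even endpoint first, let

$$M_1=\{(0u,1u):u\in\{0,1\}^{n-1},\ k\le|u|<l,\ |u|\equiv k \pmod 2\}.$$

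If $l\equiv k\pmod2$, let

$$M_2=\{(01z,00z):z\in\{0,1\}^{n-2},\ |z|=l-1\},$$

and otherwise let $M_2=\emptyset$. These edges are disjoint, and each of $M_1$ and $M_2$ is an induced matching.

All their even endpoints begin with $0$, and the only neighbor of $1u$ that begins with $0$ is its partner. Hence every boundary edge between $M_1$ and $M_2$ joins an even endpoint of $M_1$ to an odd endpoint of $M_2$. Listing $M_1$ first if the even vertices are blue, and last if they are red, shows that $M_1\cup M_2$ is triangular. Pascal's rule, $\binom{n-1}{j}=\binom{n-2}{j-1}+\binom{n-2}{j}$, gives

$$|M_1|+|M_2|=\sum_{j=k}^{l}\binom{n-2}{j-1}.$$

Summing over the intervals proves the formula. A threshold query has the single interval $[k,k+1]$. There $M_2$ is empty, and $M_1$ is an induced matching of size $\binom{n-1}{k}$. ∎

### G. Proof of Theorem 4

*Upper bound.* For $t\in[0,1]$, let $\mathcal C_t$ be the family of sets $\{v:a_p(v)>t\}$ with $p\in\mathcal O$. We show that its VC dimension is at most $4I$. By the color symmetry, it suffices to show that a shattered set $S\subseteq B$ has $|S|\le2I$.

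For $b\in S$, choose $p\in\mathcal O$ with $p(b)\le t<p(b')$ for all other $b'\in S$. By Lemma 2, some red $r$ satisfies $p(b)=U^{d(b,r)}(p(r))$. Since

$$U^{d(b',r)}(p(r))\ge p(b')>p(b),$$

we have $d(b',r)>d(b,r)$. On a shortest path from $b$ to $r$, let $r_b$ be the first red vertex and $c_b$ its predecessor. Put $\ell_b=d(b,c_b)$. The triangle inequality gives

$$d(b',r_b)\ge\ell_b+2\qquad\text{for all } b'\in S\setminus\{b\}. \tag{2}$$

Suppose that $c_{b'}\sim r_b$ with $b'\ne b$. Then $d(b',r_b)\le\ell_{b'}+1$, and (2) gives $\ell_{b'}\ge\ell_b+1$. The walk $c_b,r_b,c_{b'},r_{b'}$ shows that $d(b,r_{b'})\le\ell_b+3$, and (2) with the roles exchanged gives $\ell_{b'}\le\ell_b+1$. So $\ell_b$ and $\ell_{b'}$ have different parities.

If two of the edges $(c_b,r_b)$ and $(c_{b'},r_{b'})$ share an endpoint, then also $c_{b'}\sim r_b$. Hence the edges with $\ell_b$ of a given parity are disjoint and form an induced matching. This proves $|S|\le2I$.

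Let $\hat\pi$ be the empirical distribution of the $m$ samples. For a family $\mathcal C$ of VC dimension at most $k$, where $k\ge1$, the standard uniform convergence bound [17, Section 8.3] states that

$$\mathbb E\sup_{Z\in\mathcal C}|\hat\pi(Z)-\pi(Z)|\le C_0\sqrt{k/m}$$

with an absolute constant $C_0$. Since $a_p(v)=\int_0^1\mathbf 1[a_p(v)>t]\,dt$, we obtain

$$\mathbb E\sup_{p\in\mathcal O}|\mathcal U_{\hat\pi}(p)-\mathcal U_\pi(p)|\le C_0\sqrt{4I/m}.$$

By Lemma 2, $\mathcal U_\pi$ attains its maximum on $\mathcal O$. So a designer who maximizes $\mathcal U_{\hat\pi}$ over $\mathcal O$ has regret at most twice this bound. The regret is also at most $1$.

*Lower bound.* We use Assouad's method. Put $K=e^\varepsilon$ and $w=1/(1+K)\le1/2$. Here $\alpha_1=(1-\delta)w$, and $U(\alpha)\le K\alpha+\delta$ with equality on $[0,\alpha_1]$. Put $\xi=1-\alpha_0-U(\alpha_0)$, which is positive because $\alpha_0<\alpha_1$.

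Fix an induced matching $(b_i,r_i)$ of size $I$ and a number $0<\gamma\le w/2$. For $\sigma\in\{\pm1\}^I$, define

$$\pi_\sigma(b_i)=\frac{w+\gamma\sigma_i}{I},\qquad\pi_\sigma(r_i)=\frac{1-w-\gamma\sigma_i}{I}.$$

Write $z_i(p)=p(b_i)+p(r_i)-1\in[-1,1]$. Every private $p$ satisfies $p(b_i)\le Kp(r_i)+\delta$. Using $1-w=Kw$, we get

$$\mathcal U_{\pi_\sigma}(p)\le w(K+\delta)+\frac\gamma I\sum_i\sigma_iz_i(p), \tag{3}$$

with equality for the mechanisms $p_x$ of Lemma 3. Choose $x_i=\alpha_1$ when $\sigma_i=1$ and $x_i=\alpha_0$ otherwise. Then $\sigma_iz_i(p_x)$ equals $0$ or $\xi$, respectively. Averaged over uniform $\sigma$, the best utility is therefore at least $w(K+\delta)+\gamma\xi/2$.

If $\sigma$ and $\sigma'$ differ in one coordinate, bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(\pi_\sigma\|\pi_{\sigma'})\le\frac{4\gamma^2}{I\,(w/2)(1/2)}=\frac{16\gamma^2}{wI}.$$

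By Pinsker's inequality, the laws of the $m$ samples are within total variation distance $\gamma\sqrt{8m/(wI)}$. Since $|z_i|\le1$, the same quantity bounds $\mathbb E[\sigma_iz_i(\hat p)]$ for any designer when $\sigma$ is uniform. Take

$$\gamma=\min\Big\{\frac w2,\ \frac\xi4\sqrt{\frac{wI}{8m}}\Big\}.$$

By (3), the designer's average utility is at most $w(K+\delta)+\gamma\xi/4$. Hence $\mathrm{Reg}(m)\ge\gamma\xi/4$. The numbers $w$ and $\xi$ depend only on $\varepsilon$ and $\delta$, which completes the proof. ∎

## IV. On the Scope of the Results

Some nondegeneracy is needed in Theorem 1. If $U$ is the identity, the private mechanisms are the constant ones and $\mathcal O$ is a segment. If $U(0)=1$, there is no constraint and $\mathcal O$ is a point. For every regular pair between these extremes, the dimension is $D$.

Three questions remain open. For $q\ge4$, Theorem 2 locates the best factor only between $\lfloor q/2\rfloor$ and $\lfloor q/2\rfloor+1$. We do not know whether $I$, like $D$, is always at least a constant fraction of $h$ for binary records. Finally, the lower bound in Theorem 4 uses a linear piece of $U$, and we do not claim it for Gaussian DP.
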